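# The price of adaptivity to the law for sparse random features

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study regression on real-valued random features that are drawn without knowledge of the input distribution. The features come in $P$ blocks of fixed width, and at most $k$ blocks are non-zero at any input. For targets in the unit ball of $W^s_p([0,1]^d)$, with $2\le p<\infty$ and $s>d/p$, we prove that the worst-case squared approximation error is at least $P^{-\gamma_k-o(1)}$, where
$$\gamma_k=\frac{2s}{d}\Big(1-\Big(\frac{d}{sp}\Big)^{k}\Big).$$
The hard distributions are uniform laws on subcubes. When the blocks are wide enough to hold a polynomial of degree less than $s$, a hashing scheme attains this exponent, whereas one active block gives the full exponent $2s/d$ if the distribution is known.

For such blocks we also determine the best exponent of truncated least squares with $N$ data, Gaussian noise and at most $N/16$ features. It is $\gamma_k/(1+\gamma_k)$. The minimax rate is attained uniformly over all input distributions if and only if $k\ge \log\log N/\log(sp/d)-O(1)$.

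## 1. Problem setting

We observe $N$ independent pairs $(x_n,y_n)$ with
$$x_n\sim\mu,\qquad y_n=f(x_n)+\eta_n .$$
Here $\mu$ is an arbitrary unknown law on $\mathcal X=[0,1)^d$, and $\eta_n\sim\mathcal N(0,\sigma^2)$ is independent noise with $\sigma>0$. The target $f$ belongs to the unit ball $\mathcal F$ of the Sobolev space $W^s_p$, where $2\le p<\infty$ and $s>d/p$. The case $p=2$ is $H^s$. These functions are continuous, and we fix $L\ge\sup_{f\in\mathcal F}\|f\|_\infty$.

Maillard and Munos (2012) run least squares on $P$ random combinations of wavelets. For $H^s$ they obtain a risk of order $N^{-1/2}\log N$, and they stress two properties of the method. It *adapts to the law*: the features are drawn without reference to $\mu$, and the bound holds even if $\mu$ sits on a small spot. It can also be *evaluated lazily*, since few wavelets are non-zero at a given point. The random combinations themselves are not localised, however, and a prediction reads all $P$ fitted coefficients.

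We ask how far these two properties can be improved together. **How few coefficients can a prediction read, if the features must adapt to every law?** Our main result is a lower bound for arbitrary measurable features, with no condition on their size, their conditioning or the fitted coefficients. We complement it with a construction that has the same exponent.

**Earlier work.** Without a sparsity constraint, the squared approximation rate $P^{-2s/d}$ is known. It follows from the widths of Sobolev classes in the uniform norm, which go back to Kashin (1977). Mathé (1991) and Heinrich (1992) study the corresponding randomised approximation problem. Fast rates for dense random features are due to Bach (2017) and Rudi and Rosasco (2017). Mourtada et al. (2021) removed the logarithm from the distribution-free analysis of truncated least squares. For a known law, Birman and Solomyak (1967) give optimal piecewise polynomial approximations.

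Our construction combines the multiresolution hash tables of Müller et al. (2022) with the signed hashing of Charikar et al. (2002). It differs in the spacing of the resolutions. Dai and Fan (2026) and Nguyen and Fridovich-Keil (2026) analyse collision errors in such tables.

The closest lower bounds we know concern sparse embeddings (Nelson and Nguyen, 2013; Beretta et al., 2026) and non-adaptive data structures (Natarajan Ramamoorthy and Rao, 2018; Larsen et al., 2023). They do not cover our problem, in which the features need not preserve norms, the coefficients are real numbers and random hash functions are free. To our knowledge, it was not known that adaptivity to the law at the optimal rate forces the number of active features to grow.

## 2. Sparse feature maps

In this section we define the model and recall two facts about Sobolev spaces. Fix a block width $r\ge1$ and put
$$\alpha=\frac{2s}{d},\qquad \theta=\frac{sp}{d}>1,\qquad \gamma_k=\alpha(1-\theta^{-k}),\qquad r_0=\binom{\lceil s\rceil-1+d}{d}.$$
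Thus $r_0$ is the dimension of the space of polynomials of degree less than $s$. Positive constants $c,C$ may change from line to line. They depend on $d,s,p,r,L,\sigma$, and **never on $P$, $k$ or $N$**. We write $|E|$ for the volume of $E\subset\mathcal X$, $\mu_J$ for the uniform law on a cube $J$, and $T_L$ for truncation to $[-L,L]$.

### 2.1 Definition

**Definition 1** *A $(P,k)$-map is a measurable map $\psi=(\psi_1,\dots,\psi_P):\mathcal X\to(\mathbb R^r)^P$ such that the active set $A(x)=\{a:\psi_a(x)\ne0\}$ has at most $k$ elements for every $x$. It spans the space*
$$\mathcal G_\psi=\Big\{\sum_{a\le P}\langle\beta_a,\psi_a(\cdot)\rangle:\ \beta_a\in\mathbb R^r\Big\}.$$

Random maps and random sets are assumed to be jointly measurable in the seed and the point. The best error that can be guaranteed without knowing the law is
$$\mathcal E_k(P)=\inf_{\psi}\ \sup_{\mu}\ \sup_{f\in\mathcal F}\ \mathbb E_\psi\inf_{g\in\mathcal G_\psi}\|f-g\|_\mu^2 ,$$
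where the first infimum is over random $(P,k)$-maps. The coefficients of $g$ may depend on $\psi$, $f$ and $\mu$.

**Example 1:** Scrambled wavelets are $(P,P)$-maps with $r=1$. Piecewise polynomials on $P$ cells are $(P,1)$-maps with $r=r_0$. In general, a prediction makes $k$ look-ups in a table of $P$ coefficient vectors.

### 2.2 Local polynomials and bumps

For a dyadic cube $Q$, let $q_Q$ be a best uniform approximation of $f$ on $Q$ by a polynomial of degree less than $s$, and let $e(Q)$ be its error. The Sobolev embedding and the Bramble–Hilbert lemma (Birman and Solomyak, 1967; Dupont and Scott, 1980) give
$$e(Q)^p\le C|Q|^{\theta-1}|f|^p_{W^s_p(Q)}. \tag{1}$$
For fractional $s$ we use the Slobodeckij seminorm. If $f\in\mathcal F$, the quantities $|f|^p_{W^s_p(Q)}$ sum to at most $1$ over disjoint cubes.

Next fix a smooth function equal to $1$ on $[0,1]^d$ and supported in $(-\frac12,\frac32)^d$. Let $\phi_I$ be its copy rescaled to a dyadic cube $I$. The dyadic cubes of a given volume $\delta$ fall into $2^d$ classes, according to the parities of their integer coordinates. Within one class the $\phi_I$ have disjoint supports. For at most $M$ cubes of one class and any signs $\epsilon_I$,
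$$f=b\sum_I\epsilon_I\phi_I\ \text{ belongs to }\mathcal F\quad\text{if}\quad b^p=c\,\delta^{\theta-1}/M. \tag{2}$$
For integer $s$ this follows by scaling. For other $s$ it follows from the interpolation inequality between the two neighbouring integer orders. Note that $f=b\epsilon_I$ on all of $I$.

## 3. Regression with sparse random features

In this section we build the features, and then state the bounds on the approximation error and on the excess risk.

### 3.1 Construction of the features

Assume $r\ge r_0$, and put
$$\lambda=\theta^{-k}\log P,\qquad\text{so that}\qquad P^{-\gamma_k}=P^{-\alpha}e^{\alpha\lambda}.$$
Suppose that $P$ is large and $k\le\lceil\log_\theta\log P\rceil$. For $l=1,\dots,k$ set
$$P_l=\Big\lfloor\frac{P}{2l^2}\Big\rfloor,\qquad t_l=\lambda\,\frac{\theta^l-\theta}{\theta-1}+l-1 .$$
Level $l$ is the partition of $\mathcal X$ into $n_l$ equal dyadic cubes, where $n_l$ is the largest power of $2^d$ not exceeding $Pe^{t_l}/2$. The ratio $n_l/P$ thus grows doubly exponentially in $l$.

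Each cube $Q$ of level $l$ receives an address $h_l(Q)\in\{1,\dots,P_l\}$ and a sign $\xi_l(Q)$. At level 1 the addresses are distinct and the signs are $+1$. At the other levels, addresses and signs are independent and uniform.

Let $u_Q(x)$ be the vector of monomials of degree less than $s$, in the coordinates that map $Q$ to the unit cube, padded with zeros if $r>r_0$. For $a\le P_l$ define
$$\psi_{l,a}(x)=\xi_l(Q)\,\mathbb 1\{h_l(Q)=a\}\,u_Q(x),\qquad Q\text{ the cube of level }l\text{ containing }x. \tag{3}$$
Since $\sum_lP_l\le P$, this is a $(P,k)$-map.

### 3.2 Approximation error

The following theorem is proved in Appendix A.

**Theorem 2 (Approximation error)** *Let $P,k\ge1$ and $\lambda=\theta^{-k}\log P$.*

*(i) For every block width $r$ and every random $(P,k)$-map $\psi$, there are a non-random dyadic cube $J$ and a non-random $f\in\mathcal F$ such that*
$$\mathbb E\inf_{g\in\mathcal G_\psi}\|f-T_Lg\|^2_{\mu_J}\ \ge\ c\,P^{-\gamma_k}e^{-C\lambda^{2/3}}.$$
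*In particular, the same lower bound holds for $\mathcal E_k(P)$.*

*(ii) If $r\ge r_0$, then $\mathcal E_k(P)\le CP^{-\gamma_k}$.*

Since the constants are uniform in $k$, we can locate the point at which sparsity stops being costly.

**Corollary 3** *Let $r\ge r_0$ and $k=k(P)$. Then $\mathcal E_k(P)=O(P^{-2s/d})$ if and only if*
$$k\ge\frac{\log\log P}{\log(sp/d)}-O(1).$$

**Proof** The quantity $P^\alpha\mathcal E_k(P)$ lies between $ce^{\alpha\lambda-C\lambda^{2/3}}$ and $Ce^{\alpha\lambda}$. It is therefore bounded exactly when $\lambda$ is. ■

The condition remains necessary for scalar features ($r=1$). Splitting each block into its $r_0$ coordinates shows that $O(\log\log P)$ active scalar features suffice.

### 3.3 Regression algorithm

Draw $\psi$ independently of the data. Let $\Psi$ be the $N\times rP$ matrix with rows $\psi(x_n)$, and let $\hat\beta=\Psi^\dagger(y_1,\dots,y_N)^T$. As in Maillard and Munos (2012), the estimate is $\hat g=T_L\langle\hat\beta,\psi(\cdot)\rangle$. We write
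$$\mathcal R_N(\psi)=\sup_\mu\sup_{f\in\mathcal F}\mathbb E\|f-\hat g\|_\mu^2 .$$
Let $\mathcal R_{N,k}$ be the infimum of $\mathcal R_N(\psi)$ over all $P$ with $rP\le N/16$ and all random $(P,k)$-maps.

### 3.4 Excess risk

**Theorem 4 (Excess risk)** *Let $r\ge r_0$. For all $N\ge C$ and $k\ge1$, with $\Lambda=\theta^{-k}\log N$,*
$$c\,N^{-\frac{\gamma_k}{1+\gamma_k}}\,e^{-C\Lambda^{2/3}}\ \le\ \mathcal R_{N,k}\ \le\ C\,N^{-\frac{\gamma_k}{1+\gamma_k}} .$$
*Consequently, for $k=k(N)$, we have $\mathcal R_{N,k}=O(N^{-2s/(2s+d)})$ if and only if $k\ge\log_\theta\log N-O(1)$.*

The proof is in Appendix B. The rate $N^{-2s/(2s+d)}$ is the classical minimax rate (Stone, 1982). The lower bound of Theorem 4 concerns truncated least squares. Theorem 2(i) applies to any way of fitting the coefficients, including penalised ones, for a given $P$.

## 4. Application to specific function spaces

### 4.1 The space of Brownian motion

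Take $d=s=1$ and $p=2$. Up to a boundary condition, this is the Cameron–Martin space of the running example of Maillard and Munos (2012). Here $r_0=1$, so $k$ simply counts the non-zero scalar features at a point. The optimal exponents are as follows.

| Active features $k$ | 1 | 2 | 3 | 4 | $k\to\infty$ |
|---|---|---|---|---|---|
| Approximation exponent, in $P$ | 1 | 3/2 | 7/4 | 15/8 | 2 |
| Least-squares exponent, in $N$ | 1/2 | 3/5 | 7/11 | 15/23 | 2/3 |

In this space a histogram already has the guarantee $N^{-1/2}$, and two active features improve on it. No fixed number of active features reaches the minimax rate in the setting of Theorem 4.

### 4.2 Adaptivity to the law

The loss in Theorem 2 is caused by not knowing $\mu$. If $\mu$ is given and $r\ge r_0$, one active block yields the error $CP^{-\alpha}$. We recall the argument of Birman and Solomyak (1967).

Put $\omega=\alpha-2/p>0$, and split dyadic cubes as long as $\mu(Q)|Q|^\omega>\zeta$. In a generation of $n$ cubes, at most $\min(n,n^{-\omega}/\zeta)$ are split. Hence $\zeta=CP^{-1-\omega}$ gives a partition into at most $P$ cubes. By (1) and Hölder's inequality,
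$$\sum_Q\mu(Q)e(Q)^2\le C\zeta\sum_Q|f|^2_{W^s_p(Q)}\le C\zeta P^{1-2/p}\le CP^{-\alpha}.$$

The loss also requires that the target can concentrate its roughness. For Hölder targets, which correspond to $p=\infty$, piecewise polynomials on a uniform grid have error $CP^{-\alpha}$ under every law. For finite $p$, the roughness of $f$ and the mass of $\mu$ can gather on the same spot. The proof shows that the features must then cope with spots of many different sizes.

## 5. Efficient implementation

The analysis of (3) uses only pairwise independence of the addresses and of the signs, the two families being independent of each other. Count one operation for arithmetic and for evaluating a hash function. At the minimax rate, building $\Psi$ in sparse form then takes $O(N\log\log N)$ operations, and a prediction takes $O(\log\log N)$.

For fixed $d$, the corresponding costs in Maillard and Munos (2012) are $O(N^{3/2}\log N)$ and $O(N^{1/2}\log N)$. Theorem 4 shows that our number of look-ups is optimal up to an additive constant for the estimators of Section 3.3. We make no claim about the cost of solving the least-squares system, or about features chosen after seeing the data.

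## Appendix A. Approximation error

We prove a slightly stronger form of Theorem 2(i), which Appendix B will need.

**Proposition 5** *Let $\psi$ be a random $(P,k)$-map, and let $\Omega\subset\mathcal X$ be a random set, possibly dependent on $\psi$, with $\mathbb E|\Omega|\ge3/4$. There are a non-random dyadic cube $J$ and a non-random $f\in\mathcal F$ such that*
$$\mathbb E\inf_{g\in\mathcal G_\psi}\int_\Omega(f-T_Lg)^2\,d\mu_J\ \ge\ c\,P^{-\alpha}\exp(\alpha\lambda-C\lambda^{2/3}).$$

The plan is to find many separated points of a spot that together activate few blocks. The features cannot fit random signs at such points.

Keeping a random subset of the blocks is the cell-sampling method (Siegel, 1989; Panigrahy et al., 2010). Separating a common core from petals that are caught by sampling follows Fischer et al. (2015) and Gur and Lachish (2019). Our greedy decomposition is modelled on the spread approximations of Kupavskii and Zakharov (2024). We choose the core and its spatial scale together, with thresholds that decrease doubly exponentially. This gives the exact exponent and constants independent of $k$.

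### A.1 Points that activate few blocks

Let $J$ be a dyadic cube divided into $M$ dyadic *cells* of volume $\delta$. The associated *test function* is the function (2), summed over the cells of $J$ in a uniformly random parity class, with independent uniform signs. We use the symbol $*$ for a missing point.

**Lemma 6** *Fix $\psi$ and $\Omega$. Let $X_1,\dots,X_n$ be random elements of $(J\cap\Omega)\cup\{*\}$ such that $\sum_j\mathbb P(X_j\in E)\le n\mu_J(E)$ for all measurable $E\subset\mathcal X$. Let $D$ be the number of cells containing one of the points, and let $v$ be the number of blocks active at one of them. Then the test function satisfies*
$$\mathbb E_f\inf_{g\in\mathcal G_\psi}\int_\Omega(f-T_Lg)^2d\mu_J\ \ge\ \frac{b^2}{n}\big(2^{-d-2}\,\mathbb ED-3r\,\mathbb Ev\big).$$

**Proof** We start with a standard estimate. Let $U\subset\mathbb R^{m}$ be a subspace of dimension at most $w$. Let $\mathcal H$ be the set of sign vectors of its elements, zero being counted as negative. This class has VC dimension at most $w$, so Sauer's lemma (Györfi et al., 2002, Chapter 9) gives
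$$|\mathcal H|\le\sum_{l\le w}\binom ml\le8^w(1+\tfrac18)^m\le 8^we^{m/8}.$$
For a uniform sign vector $\epsilon$,
$$\mathbb E\max_{h\in\mathcal H}\langle\epsilon,h\rangle\le2\log\sum_{h\in\mathcal H}\mathbb Ee^{\langle\epsilon,h\rangle/2}\le2w\log8+m/2 .$$
The vectors $\epsilon$ and $h$ disagree in $(m-\langle\epsilon,h\rangle)/2$ places. Hence
$$\mathbb E\min_{u\in U}\#\{j:\epsilon_ju_j\le0\}\ge m/4-3w. \tag{4}$$

Now draw $f$ independently of the points. The assumption on their marginals gives, for every $f$,
$$\inf_g\int_\Omega(f-T_Lg)^2d\mu_J\ \ge\ \frac1n\,\mathbb E_X\inf_g\sum_{X_j\ne*}(f-T_Lg)^2(X_j).$$
Condition on the points and on the parity class, and keep one point in each occupied cell of that class. At these points $f/b$ is a uniform sign vector, and the restriction of $\mathcal G_\psi$ has dimension at most $rv$. Each point with $fg\le0$ contributes at least $b^2$. Apply (4), and note that on average over the class we keep $2^{-d}D$ points. ■

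### A.2 A sampling lemma

The next lemma is related to the spread lemma of Alweiss et al. (2021), and uses a second moment as in Mossel et al. (2022). Its stronger hypothesis removes all dependence on the size of the sets.

**Lemma 7** *There is $y_*=y_*(\theta)$ such that the following holds for $y\ge y_*$. Put $z_j=y(1+\theta+\dots+\theta^{j-1})$ and $\rho=4e^{-y+\sqrt y}$. Let $\nu$ be a law on $\mathcal X$, and let $x\mapsto B(x)\subset\{1,\dots,P\}$ be measurable, with*
$$\pi(T):=\nu\{x:T\subset B(x)\}\le e^{-z_{|T|}}\qquad\text{for all }T\ne\emptyset .$$
*Let $W$ contain each index independently with probability $\rho$. Given $W$, one can draw $X\in\mathcal X\cup\{*\}$ so that:*

- *$B(X)\subset W$ whenever $X\neq *$;*
- *unconditionally, $\mathbb P(X\in E)\le\nu(E)$ for all measurable $E\subset\mathcal X$;*
- *$\mathbb P(X\ne*)\ge1/3$.*

**Proof** *Step 1.* Fix $j\ge1$ and $z\ge z_j$. Let $\mathcal T$ be the family of $j$-sets with $\pi(T)\ge e^{-z}$, and put $M_j(z)=\sum_{T\in\mathcal T}\pi(T)$. We claim that
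$$M_j(z)\le e^{\sqrt z}. \tag{5}$$

Put $u=\lceil\log^2z\rceil$ and $n=u^j$. Since $j\le1+\log_\theta z$, we have $\log n=O(\log z\,\log\log z)$. For $y_*$ large, it follows that
$$n\le e^{\sqrt z}\qquad\text{and}\qquad n(z+1)<\theta^{u-1}\le z_u .$$

Suppose that $M=M_j(z)>e^{\sqrt z}$, so that $M\ge n$. Let $F(x)$ count the members of $\mathcal T$ contained in $B(x)$. Then $\int F\,d\nu=M$ and $|\mathcal T|\le Me^z$. The union of $n$ distinct $j$-sets has at least $u$ elements, so it lies in $B(x)$ with $\nu$-probability at most $e^{-z_u}$. The function $w\mapsto\binom wn$, set to zero for $w\le n-1$, is convex. Therefore
$$\Big(\frac Mn\Big)^n\le\binom Mn\le\int\binom{F}{n}d\nu\le\binom{|\mathcal T|}{n}e^{-z_u}\le\Big(\frac{Me^{z+1}}{n}\Big)^ne^{-z_u}.$$
This says $z_u\le n(z+1)$, a contradiction. Hence (5) holds.

*Step 2.* The function $z-\sqrt z$ has derivative at least $1/2$ on $[1,\infty)$, and $z_j\ge jy$. Thus
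$$\sum_{|T|=j}\pi(T)^2=\int_{z_j}^\infty M_j(z)e^{-z}dz\le2e^{-z_j+\sqrt{z_j}}\le2e^{-jy+j\sqrt y}=2(\rho/4)^j .$$

*Step 3.* Put $\chi_W(x)=\rho^{-|B(x)|}\mathbb 1\{B(x)\subset W\}$ and $Z=\int\chi_W\,d\nu$. Then $\mathbb E\chi_W(x)=1$ for every $x$, so $\mathbb EZ=1$. Moreover,
$$\mathbb EZ^2=\iint\rho^{-|B(x)\cap B(x')|}d\nu\,d\nu\le\iint(1+\rho^{-1})^{|B(x)\cap B(x')|}d\nu\,d\nu=\sum_T\pi(T)^2\rho^{-|T|}.$$
By Step 2 this is at most $1+2\sum_{j\ge1}4^{-j}\le2$.

Given $W$, draw $X$ from the sub-probability measure $\chi_W\,d\nu/(1+Z)$, and set $X=*$ with the remaining probability. The first property is immediate, and the second follows from $\mathbb E\chi_W=1$. By the Cauchy–Schwarz inequality,
$$\mathbb P(X\ne*)=\mathbb E\frac Z{1+Z}\ge\frac{(\mathbb EZ)^2}{\mathbb E[Z(1+Z)]}\ge\frac13 .\qquad ■$$

### A.3 Proof of Proposition 5

Let $\lambda_*$ be a sufficiently large constant. In each of the two cases below, we draw $(J,f)$ from a law that does not depend on the realisation of $(\psi,\Omega)$. Some fixed pair $(J,f)$ then has an expected error at least as large as the average.

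**The case $\lambda<\lambda_*$.** Take $J=\mathcal X$, and let $M$ be the smallest power of $2^d$ with $M\ge2^{d+5}rP$. Draw one uniform point in each cell, and replace it by $*$ if it is not in $\Omega$. Lemma 6 applies with $n=M$, $\mathbb ED=M|\Omega|$ and $v\le P$. After averaging over $(\psi,\Omega)$, the error is at least
$$b^2\,2^{-d-2}\big(\tfrac34-\tfrac38\big)\ge cM^{-2\theta/p}\ge cP^{-\alpha}.$$
This suffices because $\lambda$ is bounded.

**The case $\lambda\ge\lambda_*$.**

*Step 1: scales.* For every $i\ge0$ define
$$\lambda_i=\theta^i\lambda,\qquad y_i=\lambda_i-\lambda_i^{2/3},\qquad Y_i=\sum_{l<i}y_l .$$
(In this appendix the $y_i$ are these numbers, and there are no observations.) Then
$$y_{i+1}\ge\theta y_i,\qquad Y_i\le y_i/(\theta-1),\qquad y_k\le\log P.$$
Let $n_0$ be the smallest power of $2^d$ with $n_0\ge Pe^{-y_0+2\sqrt{y_0}}$. The right-hand side is at least $1$, so $n_0$ exceeds it by a factor of at most $2^d$. A dyadic cube $Q$ with $|Q|\le1/n_0$ has *depth* $t(Q)=\log\frac1{n_0|Q|}$, which is a non-negative multiple of $d\log2$.

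*Step 2: decomposition into groups.* Fix $(\psi,\Omega)$ and start with $R=\Omega$. For a cube $Q$ as above and a set $S$ of blocks, put
$$R(Q,S)=\{x\in R\cap Q:\ S\subset A(x)\}.$$
Call the pair $(Q,S)$ *heavy* if
$$|R(Q,S)|\ge\frac1{2n_0}\exp\big(-Y_{|S|}-\sqrt{t(Q)}\big).$$
The *type* of the pair is $(i,t)=(|S|,t(Q))$. A heavy pair has $i\le k$. Since $|R(Q,S)|\le e^{-t}/n_0$, it also has $t-\sqrt t\le Y_i+\log2$, and hence
$$t\le Y_i+C\sqrt{y_i}\le Cy_i. \tag{6}$$
In particular, only finitely many pairs can ever be heavy.

As long as a heavy pair exists, choose one, $(Q,S)$, for which no other heavy pair $(Q',S')$ has $Q'\subset Q$ and $S'\supset S$. Break ties by a fixed rule. Call $G=R(Q,S)$ a *group*, with cube $Q$ and *core* $S$, and remove it from $R$. No pair is chosen twice, so the procedure stops. The groups are disjoint subsets of $\Omega$.

Let $\nu_G$ be the uniform law on a group of type $(i,t)$. By the choice of its pair,
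$$\nu_G\{x:T\subset A(x)\setminus S\}\le e^{-(Y_{i+|T|}-Y_i)}\le e^{-y_i(1+\theta+\dots+\theta^{|T|-1})}\qquad(T\ne\emptyset), \tag{7}$$
$$\nu_G(Q')\le e^{\sqrt t-\sqrt{t(Q')}}\qquad(Q'\subset Q\text{ dyadic}). \tag{8}$$

*Step 3: choice of a type.* When the procedure stops, no pair $(Q,\emptyset)$ of depth $0$ is heavy, so $|R|<1/2$. Let $V(i,t)$ be the total volume of the groups of type $(i,t)$. Then $\sum_{i,t}\mathbb EV(i,t)\ge1/4$.

By (6), at most $Cy_i$ depths can occur for a given $i$, and $\sum_iCy_i\cdot y_i^{-2}<1/4$ if $\lambda_*$ is large. So there is a non-random type $(i,t)$, satisfying $i\le k$ and (6), such that
$$\mathbb EV(i,t)\ge y^{-2},\qquad\text{where }y=y_i. \tag{9}$$

*Step 4: the spot and its cells.* Put $K=\lceil y^3\rceil$ and $\rho=4e^{-y+\sqrt y}$. Let $\tau$ be the smallest multiple of $d\log 2$ with $\sqrt{t+\tau}\ge\sqrt t+\log K$. By (6),
$$\tau\le C\sqrt y\log y. \tag{10}$$
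Let $m$ be the smallest power of $2^d$ with $m\ge y^3\rho P$. Since $y\le\log P$, we have $y^3\rho P\ge1$. Therefore
$$m\le2^dy^3\rho P\le Pe^{-y+2\sqrt y}\le n_0. \tag{11}$$
We may thus choose $J$ uniformly among the dyadic cubes that consist of exactly $m$ cubes of depth $t$. Its cells are its subcubes of depth $t+\tau$. There are $M=me^\tau$ cells, each of volume $\delta=e^{-t-\tau}/n_0$. By (8), a group of type $(i,t)$ gives each cell $\nu_G$-probability at most $1/K$.

*Step 5: the points.* Fix $\psi$, $\Omega$ and $J$. For each of the $m$ cubes $Q\subset J$ of depth $t$, select at most one group of type $(i,t)$ with cube $Q$. The group $G$ is selected with probability $|G|/|Q|$. Independently, draw $K$ independent sets $W_1,\dots,W_K$ of blocks at rate $\rho$. The same sets are used for all cubes.

If $Q$ has selected a group $G$ with core $S$, then (7) lets us apply Lemma 7 with $\nu=\nu_G$ and $B(x)=A(x)\setminus S$. For each $l\le K$, draw $X_{Q,l}$ given $W_l$ as in that lemma, using fresh randomness. If $Q$ has selected no group, put $X_{Q,l}=*$.

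We now check the three quantities in Lemma 6.

- *Marginals.* The groups are disjoint, so $\mathbb P(X_{Q,l}\in E)\le|E\cap Q|/|Q|$. The hypothesis of Lemma 6 holds with $n=mK$.
- *Blocks.* Every active block lies in a selected core or in some $W_l$. Hence $\mathbb Ev\le mi+K\rho P$.
- *Cells.* Given the group selected by $Q$, the points $X_{Q,1},\dots,X_{Q,K}$ are independent and identically distributed. Their probabilities $\pi_I$ of falling in the cells $I\subset Q$ satisfy $\pi_I\le1/K$ and $\sum_I\pi_I\ge1/3$. The expected number of cells they occupy is
$$\sum_I\big(1-(1-\pi_I)^K\big)\ge\sum_IK\pi_I/2\ge K/6 .$$

On average over $J$, the expected number of cubes that select a group is $mV(i,t)$. Apply Lemma 6, average over $J$ and $(\psi,\Omega)$, and use (9). The expected error is at least
$$b^2\Big(\frac{2^{-d-2}}{6y^2}-3r\Big(\frac iK+\frac{\rho P}m\Big)\Big)\ge b^2\Big(\frac{2^{-d-2}}{6y^2}-\frac{3r(i+1)}{y^3}\Big)\ge\frac{c\,b^2}{y^2}. \tag{12}$$
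The last inequality holds for large $\lambda_*$, because $i\le\log_\theta y$.

*Step 6: the height of the bumps.* By (2),
$$\log b^p=\log c-(\theta-1)(\log n_0+t+\tau)-\log m-\tau .$$
Using the definition of $n_0$ together with (6), (10) and (11), we obtain
$$\log (b/y)^p\ge-\theta\log P+(\theta-1)y_0+y_i-(\theta-1)Y_i-C\sqrt y\log y .$$
Put $\kappa=(\theta-1)/(\theta^{2/3}-1)>1$. Summing the two geometric series in $Y_i$ gives
$$(\theta-1)y_0+y_i-(\theta-1)Y_i=\theta\lambda-(\kappa+\theta-1)\lambda^{2/3}+(\kappa-1)\lambda_i^{2/3}.$$
Since $y\le\lambda_i$, the last term exceeds $C\sqrt y\log y$ when $\lambda_*$ is large. Hence
$$\log(b/y)^p\ge-\theta\log P+\theta\lambda-C\lambda^{2/3}.$$
Multiply by $2/p$, recall that $2\theta/p=\alpha$, and insert the result in (12). This proves Proposition 5. ■

Theorem 2(i) is the case $\Omega=\mathcal X$. The bound on $\mathcal E_k(P)$ follows from $|f-T_Lg|\le|f-g|$.

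### A.4 Proof of Theorem 2(ii)

For bounded $P$ it is enough to take $g=0$. If $k>\lceil\log_\theta\log P\rceil$, we use only $\lceil\log_\theta\log P\rceil$ levels, which changes the claimed bound by a factor of at most $e^\alpha$. We may therefore use the map (3), with $P_l\ge P/(4l^2)$ for all $l\le k$.

Fix $f\in\mathcal F$. We construct $g\in\mathcal G_\psi$ such that $\mathbb E(f-g)^2(x)\le C\Delta^2$ at every $x$, where
$$\Delta^p=P^{-\theta}e^{\theta\lambda},\qquad\text{that is,}\qquad\Delta^2=P^{-\gamma_k}.$$

Let $f_l$ be equal to $q_Q$ on each cube $Q$ of level $l$. The first level represents $f_1$ exactly. By (1) and the inequality $(\theta-1)t_k\ge\log P-\theta\lambda$,
$$\|f-f_k\|_\infty^p\le Cn_k^{1-\theta}\le C\Delta^p .$$

It remains to represent $f_l-f_{l-1}$ for $l\ge2$. Define $\Delta_l$ by $\Delta_l^p=n_ln_{l-1}^{-\theta}/P_l$. Since
$$t_l-\theta t_{l-1}=\theta\lambda+2\theta-1-(\theta-1)l,$$
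we have $\Delta_l^p\le Cl^2e^{-(\theta-1)l}\Delta^p$. Hence $\sum_l\Delta_l\le C\Delta$.

On a cube $Q$ of level $l$, write $f_l-f_{l-1}=\langle w_Q,u_Q\rangle$. Let $Q^+$ be the cube of level $l-1$ containing $Q$. Then $e(Q)\le e(Q^+)$, and equivalence of norms on polynomials gives $\|w_Q\|\le Ce(Q^+)$. By (1),
$$\sum_Q\|w_Q\|^p\le C\,\frac{n_l}{n_{l-1}}\,n_{l-1}^{1-\theta}=CP_l\Delta_l^p .$$
Put $\tilde w_Q=w_Q\mathbb 1\{\|w_Q\|>\Delta_l\}$. Since $p\ge2$, we get $\sum_Q\|\tilde w_Q\|^2\le CP_l\Delta_l^2$. Choose the coefficients
$$\beta_{l,a}=\sum_{Q:\,h_l(Q)=a}\xi_l(Q)\tilde w_Q .$$

At a point $x\in Q$, level $l$ then contributes
$$\langle\tilde w_Q,u_Q(x)\rangle+\sum_{Q'\ne Q}\xi_l(Q)\xi_l(Q')\,\mathbb 1\{h_l(Q')=h_l(Q)\}\,\langle\tilde w_{Q'},u_Q(x)\rangle .$$
The first term is within $\sqrt{r_0}\,\Delta_l$ of $(f_l-f_{l-1})(x)$. The summands of the second term are orthogonal, so its second moment is at most $r_0\sum_{Q'}\|\tilde w_{Q'}\|^2/P_l\le C\Delta_l^2$.

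Minkowski's inequality over the levels gives $\mathbb E(f-g)^2(x)\le C\Delta^2$. Integrating against any $\mu$ completes the proof. ■

## Appendix B. Excess risk

In this section we prove Theorem 4. Both bounds use the classical leave-one-out identity.

Draw $N+1$ observations, and let $H$ be the orthogonal projection onto the column space of their feature matrix. Then $\sum_nH_{nn}$ is the rank of that matrix. Call row $n$ *isolated* if it is not in the span of the other rows. This happens exactly when $H_{nn}=1$.

If row $n$ is not isolated, least squares on the other $N$ observations predicts $\sum_{j\ne n}H_{nj}y_j/(1-H_{nn})$ at $x_n$, before truncation. Write $\mathbf f=(f(x_j))_j$. Given the inputs and $\psi$, this prediction is Gaussian, with
$$\text{mean }\ f(x_n)-\frac{((I-H)\mathbf f)_n}{1-H_{nn}}\qquad\text{and variance }\ \frac{\sigma^2H_{nn}}{1-H_{nn}}. \tag{13}$$
By exchangeability, the risk equals the expected average of the $N+1$ truncated leave-one-out squared errors.

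### B.1 Upper bound

This part is a variant of Theorem 1 of Mourtada et al. (2021). If $H_{nn}\le1/2$, then (13) bounds the $n$-th expected squared error by $4((I-H)\mathbf f)_n^2+2\sigma^2H_{nn}$. Otherwise truncation bounds it by $4L^2\le8L^2H_{nn}$. Also, $\|(I-H)\mathbf f\|^2\le\sum_n(f-g)^2(x_n)$ for every $g\in\mathcal G_\psi$. Hence
$$\mathbb E\|f-\hat g\|_\mu^2\le4\,\mathbb E\inf_{g\in\mathcal G_\psi}\|f-g\|_\mu^2+(2\sigma^2+8L^2)\frac{rP}{N+1}.$$
Apply Theorem 2(ii) with $P=\lceil N^{1/(1+\gamma_k)}\rceil$. Since $\gamma_k\ge\gamma_1>0$, this choice satisfies $rP\le N/16$ for all $N\ge C$.

### B.2 Lower bound

Let $\psi$ be a random $(P,k)$-map with $rP\le N/16$, and put $\mathcal R=\mathcal R_N(\psi)$. The variance need not be of order $P/N$, because some features may be redundant or rarely active. We show that, on most of $\mathcal X$, the map can be replaced by one with about $N\mathcal R$ blocks.

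*The effective dimension.* Take $f=0$ and $\mu$ uniform on $\mathcal X$. Let $U\subset\mathbb R^{rP}$ be the span of the non-isolated rows. Each isolated row adds one to the rank, so
$$\dim U=\sum_{n:\,H_{nn}<1}H_{nn}.$$
Let $Z$ be standard normal. By (13), a non-isolated row has expected squared error at least
$$\mathbb E\min(L^2,\sigma^2H_{nn}Z^2)\ge H_{nn}\,\mathbb E\min(L^2,\sigma^2Z^2).$$
It follows that $\mathbb E\dim U\le C_1N\mathcal R$ for a constant $C_1$.

*The set on which it suffices.* Put $\Omega_0=\{x:\psi(x)\in U\}$. We claim that $\mathbb E|\Omega_0|\ge7/8$.

Consider $N+2$ uniform points. Choose a basis $B_1$ among their rows, and then a basis $B_2$ among the remaining rows. Delete any row outside $B_1\cup B_2$. The rows of $B_2$ are non-isolated in what remains, because they lie in the span of $B_1$. They also span the deleted row.

So at most $2rP$ of the $N+2$ rows lie outside the space $U$ formed from the other $N+1$. By exchangeability, $1-\mathbb E|\Omega_0|\le2rP/(N+2)\le1/8$.

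*The smaller map.* Put $P'=\lfloor8C_1N\mathcal R\rfloor+1$. By Markov's inequality, $\dim U\le P'$ with probability at least $7/8$.

On this event, choose $\dim U$ coordinates of $\mathbb R^{rP}$ whose restrictions form a basis of the linear forms on $U$. Let $\psi'$ consist of the blocks containing these coordinates, padded with zero blocks, and put $\Omega=\Omega_0$. Off this event, put $\psi'=0$ and $\Omega=\emptyset$.

Then $\psi'$ is a random $(P',k)$-map and $\mathbb E|\Omega|\ge3/4$. Every element of $\mathcal G_\psi$ agrees on $\Omega$ with an element of $\mathcal G_{\psi'}$.

Let $(J,f)$ be given by Proposition 5 for $(\psi',\Omega)$. Whatever the data, $\hat g$ is the truncation of an element of $\mathcal G_\psi$. Therefore
$$\mathcal R\ \ge\ \mathbb E\inf_{g\in\mathcal G_\psi}\|f-T_Lg\|^2_{\mu_J}\ \ge\ c\,(P')^{-\gamma_k}\exp\big(-C(\theta^{-k}\log P')^{2/3}\big).$$

If $P'=1$, this gives $\mathcal R\ge c$. If $P'>N$, the definition of $P'$ gives $\mathcal R\ge c$. In the remaining case $P'\le16C_1N\mathcal R$ and $\log P'\le\log N$, so
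$$\mathcal R^{1+\gamma_k}\ge c\,N^{-\gamma_k}e^{-C\Lambda^{2/3}} .$$
The lower bound follows in all three cases.

Finally,
$$\frac\alpha{1+\alpha}-\frac{\gamma_k}{1+\gamma_k}=\frac{\alpha\theta^{-k}}{(1+\alpha)(1+\gamma_k)}.$$
Thus $N^{2s/(2s+d)}\mathcal R_{N,k}$ lies between $ce^{c\Lambda-C\Lambda^{2/3}}$ and $Ce^{C\Lambda}$. It is bounded exactly when $\Lambda$ is, that is, when $k\ge\log_\theta\log N-O(1)$. ■
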